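# Faster Convergence and Query Lower Bounds for Fourier-Based Solving of Hybrid Boolean Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

FourierSAT turns a system of Boolean constraints into a multilinear polynomial on $[-1,1]^n$. For clauses of total weight $m$, its convergence theorem gives an $\epsilon$-projected-critical point in $O(nm^2/\epsilon^2)$ gradient iterations.

We improve this theorem under the same stopping criterion. For arbitrary clauses, a deterministic algorithm needs $O(\min\{m^2/\epsilon^2,\sqrt n\,m/\epsilon\})$ gradients. For clauses of bounded width, $O((m/\epsilon)^{4/3})$ gradients suffice in expectation, and the output is a Boolean assignment. We also prove black-box lower bounds that hold for randomized algorithms with exact real answers. When $n$ lies between a polylogarithm and an exponential of $m/\epsilon$, they settle two complexities up to logarithmic factors. A critical point costs $\min\{nm/\epsilon,\,m^3/\epsilon^3\}$ function evaluations, and a Boolean critical point costs $\sqrt n\,m/\epsilon$ gradients.

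## 1 Introduction

Many instances of Boolean satisfiability (SAT) mix disjunctive clauses with parity, cardinality and not-all-equal constraints. Continuous local search treats all of these alike: it replaces each constraint by its Fourier expansion and minimizes the sum over the solid cube.

Kyrillidis, Shrivastava, Vardi and Zhang [1] introduced this approach in FourierSAT. Their Theorem 4 shows that projected gradient descent (PGD) reaches an $\epsilon$-projected-critical point in $O(n\Lambda^2)$ iterations, where
$$\Lambda=m/\epsilon .$$
The factor $n$ comes from the Lipschitz constant $nm$ of the gradient, which a long parity constraint essentially attains.

Later work made gradients cheaper [2] and extended the framework to finite domains [3], with the same iteration bound for PGD. For CNF formulas of width $k$ in which each variable occurs at most $d$ times, Karalias et al. [4] bound the Lipschitz constant by $kd$. This gives $O(kdm/\epsilon^2)$ iterations. General accelerated methods [5] depend on Lipschitz constants, and gradient-free methods with weak dimension dependence [6] depend on the singular values of the Hessian. For hybrid formulas these quantities can grow with $n$.

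Discrete local search is another baseline. The usual potential argument [7] shows that the greedy rule of GSAT [8] needs $O(\sqrt n\,\Lambda)$ gradients, and that testing random flips needs $O(n\Lambda)$ evaluations. With integer weights the greedy rule also stops after $m$ flips. We regard these bounds as folklore. Our upper bounds go beyond them when $n$ is large compared with $\Lambda$ (for integer weights, $m$ must be large as well). For smaller $n$ the new content is the lower bound.

**Contributions.** The table summarizes the results. Its last column omits polylogarithmic factors and assumes that $n$ is at least polylogarithmic in $\Lambda$.

| Cost measure | Clauses | Output | Upper bound | Lower bound |
|---|---|---|---|---|
| gradients, from [1] | any | critical | $n\Lambda^2$ | |
| gradients | any | critical | $\min\{\sqrt n\,\Lambda,\ \Lambda^2\}$ | $\Lambda$ |
| gradients | width $k$ | Boolean, critical | $k^{2/3}\Lambda^{4/3}$ | |
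| gradients | any | Boolean, critical | $\sqrt n\,\Lambda$ | $\sqrt n\,\Lambda$ |
| evaluations | any | critical | $\min\{n\Lambda,\ \Lambda^3+\Lambda^2\log n\}$ | $\min\{n\Lambda,\ \Lambda^3\}$ |

Theorem 1 removes the factor $n$ from the bound of [1] without any new assumption. Theorem 2 also lowers the exponents of $m$ and $1/\epsilon$ for short clauses. Theorems 3–5 give the two tight rows. All guarantees hold on the closed cube, including the boundary, where the Lipschitz constant is largest.

## 2 Notations and Preliminaries

### Formulas and Objective Functions

A formula has $n$ variables and a set of clauses. A clause $c$ is any Boolean function of $k_c\ge1$ variables and has a weight $w_c>0$. Its Fourier expansion $\mathrm{FE}_c$ is the multilinear polynomial equal to $-1$ at the vertices of $\{\pm1\}^n$ that satisfy $c$, and to $1$ at the others. The objective function is $F=\sum_c w_c\mathrm{FE}_c$, and $m=\sum_c w_c$. With unit weights, $m$ is the number of clauses.

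Let $\mathcal M(n,m)$ be the set of multilinear polynomials with $|F|\le m$ on $[-1,1]^n$. It contains every objective function, and the analysis in [1] uses nothing more about $F$. A partial derivative of a multilinear polynomial is half a difference of two values. Hence all mixed derivatives satisfy $|\partial_SF|\le m$ on the cube.

We assume $\Lambda\ge1$. The norm $\|\cdot\|$ is Euclidean and $\log$ has base 2.

### Critical Points

**Definition 1.** (Critical point [1]) Let $\eta=1/(nm)$, let $\Pi$ be the projection onto the cube, and let $G(x)=\big(x-\Pi(x-\eta\nabla F(x))\big)/\eta$. A point $x$ of the cube is *$\epsilon$-critical* if $\|G(x)\|<\epsilon$.

**Definition 2.** (Residual) Put $r_i(x)=|\partial_iF(x)|$ if $|x_i|<1$, and $r_i(x)=\max\{0,x_i\partial_iF(x)\}$ if $|x_i|=1$.

Thus $r_i$ is the rate of descent available in coordinate $i$. If $x_i=\pm1$ and $r_i>0$, flipping $x_i$ lowers $F$ by exactly $2r_i$.

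**Lemma 1.** We have $\|G(x)\|\le\|r(x)\|$, with equality at vertices. Moreover, $\|r(x-\eta G(x))\|\le2\|G(x)\|$.

Proofs not given in the text are in the Appendix.

## 3 Algorithms for Minimizing Multilinear Polynomials

### Local Landscape Away from the Boundary

Coordinates far from $\pm1$ see a smooth function, however many of them there are. The next lemma is Parseval's identity for biased product measures [9].

**Lemma 2.** For $F\in\mathcal M(n,m)$, $x\in[-1,1]^n$ and $I\subseteq[n]$,
$$\sum_{S\subseteq I}(\partial_SF(x))^2\prod_{i\in S}(1-x_i^2)\le m^2 .$$
In particular, if $|x_i|\le3/4$ for all $i\in I$, the $I\times I$ block of the Hessian has norm at most $4m$.

*Proof.* Replace each $x_i$, $i\in I$, by an independent sign $X_i$ of mean $x_i$. Then $F(X)=\sum_{S\subseteq I}\partial_SF(x)\prod_{i\in S}(X_i-x_i)$. The terms are orthogonal and $\mathbb E F(X)^2\le m^2$. The terms with $|S|=2$ bound the Frobenius norm of the block by $\sqrt2\cdot\frac{16}{7}m<4m$. ∎

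### A Gradient-Based Algorithm

Algorithm 1 keeps a set $B$ of Boolean coordinates and holds the remaining ones, $I=[n]\setminus B$, near the center. It takes gradient steps on $I$ and greedy flips on $B$. The gradient steps have small total length, so few coordinates ever enter $B$, and then each flip gains a lot.

> **Algorithm 1.** If $n\le\Lambda^2$, start at any vertex with $B=[n]$. Otherwise start at $x=0$ with $B=\emptyset$. In each iteration compute $g=\nabla F(x)$, and return $x$ if $\|r(x)\|<\epsilon$. Otherwise apply the first rule that fits.
>
> (a) If some $i\in I$ has $|x_i|>1/2$, move $i$ to $B$. Set $x_i=-1$ if $g_i\ge0$, and $x_i=1$ otherwise.
>
> (b) If $\|g_I\|\ge\epsilon/2$, set $x_I\leftarrow x_I-\frac1{8\Lambda}\,g_I/\|g_I\|$.
>
> (c) Flip the coordinate $i\in B$ with the largest $r_i$.

**Theorem 1.** (Convergence speed) For every $F\in\mathcal M(n,m)$, Algorithm 1 returns an $\epsilon$-critical point after at most $352\min\{\sqrt n\,\Lambda,\Lambda^2\}+1$ gradient evaluations.

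*Proof.* The total decrease of $F$ is at most $2m$. If $n\le\Lambda^2$, only rule (c) is used, and each flip gains at least $2\epsilon/\sqrt n$. So there are at most $\sqrt n\,\Lambda$ flips.

Let $n>\Lambda^2$. Rule (a) does not increase $F$, since $F$ is affine in $x_i$. A step (b) has length $h=1/(8\Lambda)$ and keeps $|x_i|\le5/8$ on $I$. By Lemma 2 it gains at least
$$h\epsilon/2-2mh^2=\epsilon^2/(32m).$$
Hence there are at most $64\Lambda^2$ such steps, and their vector sum has norm at most $8\Lambda$.

For each $i\in B$, the $i$-th entry of this sum is the value that $x_i$ had just before it was rounded. That value exceeds $1/2$ in magnitude. Therefore $|B|\le256\Lambda^2$ at all times, which also bounds the number of steps (a).

At a step (c) we have $\|r_B\|\ge\epsilon/2$, so the flip gains at least $\epsilon/\sqrt{|B|}\ge\epsilon/(16\Lambda)$. There are at most $32\Lambda^2$ such steps. ∎

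### Short Clauses

Define
$$L_i=\sum_{c\ni i}w_ck_c,\qquad \kappa=\frac1m\sum_iL_i=\frac1m\sum_cw_ck_c^2 ,$$
so that $\kappa$ is the mean squared width. We discard variables that occur in no clause.

A concentrated residual favors a single flip, and a spread residual favors many simultaneous flips. The probabilities below are modeled on the step sizes of parallel coordinate descent [10].

> **Algorithm 2.** Start at any vertex. While $\|r\|\ge\epsilon$, compute $\Gamma_1=2\max_ir_i$ and $\Gamma_2=\sum_ir_i^2/(2L_i)$. If $\Gamma_1\ge\Gamma_2$, flip the coordinate with the largest $r_i$. Otherwise flip each coordinate $i$ independently with probability $p_i=r_i/(2L_i)$.

**Theorem 2.** (Short clauses) Algorithm 2 uses one gradient per iteration and returns an $\epsilon$-critical vertex. Its expected number of moves is at most
$$\min\Big\{2\kappa^{1/3}\Lambda^{4/3},\ \sqrt n\,\Lambda,\ 4m\max_iL_i/\epsilon^2\Big\}.$$

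The last two terms recover the greedy bound and the bound that follows from [4]. The first is $O(\Lambda^{4/3})$ for bounded width, whatever the number of variables or occurrences.

*Proof.* Since $r_i\le L_i$, we have $p_i\le1/2$. By multilinearity, the expected value after the random flips is $F$ at the point with coordinates $(1-2p_i)x_i$. Taylor's formula and $|\partial_{ij}\mathrm{FE}_c|\le1$ bound the expected change by
$$-2\sum_ip_ir_i+2\sum_cw_c\Big(\sum_{i\in c}p_i\Big)^2\le-2\sum_ip_ir_i+2\sum_iL_ip_i^2=-\Gamma_2 .$$
So each move gains at least $\max\{\Gamma_1,\Gamma_2\}$ in conditional expectation.

Cauchy–Schwarz gives $\Gamma_2\ge\|r\|_1^2/(2\kappa m)$, and $\|r\|_\infty\|r\|_1\ge\epsilon^2$. Hence
$$\max\{\Gamma_1,\Gamma_2\}\ge(\Gamma_1^2\Gamma_2)^{1/3}\ge\big(2\epsilon^4/(\kappa m)\big)^{1/3}.$$
Also $\Gamma_1\ge2\epsilon/\sqrt n$ and $\Gamma_2\ge\epsilon^2/(2\max_iL_i)$. The expected gains sum to at most $2m$, which gives all three bounds. ∎

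### Counting Evaluations

A gradient can be assembled from $n+1$ values of $F$, so the bound of [1] amounts to $O(n^2\Lambda^2)$ evaluations. Algorithm 3 replaces the gradient step by a random three-point step [11]. Multilinearity makes the mean effect of curvature on this step exactly zero.

> **Algorithm 3.** Let $H=\lceil100\Lambda\rceil$ and $K=\min\{n,\,16H^2+\lceil32H\ln(20n)\rceil\}$. If $K=n$, start at a vertex with $B=[n]$. Otherwise start at $0$ with $B=\emptyset$. Draw $\tau$ uniformly from $\{0,\dots,HK-1\}$, repeat the following $\tau$ times, and return $x$.
>
> 1. Draw $k\in[K]$ uniformly. Let $z$ have independent uniform signs on $I$ and zeros on $B$.
> 2. Move to the best of $x$, $x+z/K$, $x-z/K$ and, if $k\le|B|$, the point $x$ with the $k$-th coordinate of $B$ flipped.
> 3. Take each $i\in I$ with $|x_i|>1/2$ in turn. Abort if $|B|=K$. Otherwise set $x_i$ to the better of $\pm1$ and move $i$ to $B$.

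**Theorem 3.** (Evaluations) For every $F\in\mathcal M(n,m)$, Algorithm 3 uses $O(\min\{n\Lambda,\ \Lambda^3+\Lambda^2\log n\})$ evaluations. It returns an $\epsilon$-critical point with probability at least $4/5$.

## 4 A Matching Lower Bound

In this section an algorithm knows $n$, $m$ and $\epsilon$, and sees $F$ only through queries. It may query any real point, receives exact answers, and may use randomness and any measurable computation. It must succeed with probability at least $2/3$ on every $F\in\mathcal M(n,m)$. A gradient query also returns the value.

**Theorem 4.** (Lower bound) Let $\Lambda$ exceed a suitable absolute constant, and let $n\ge3\log^5\Lambda$. Finding an $\epsilon$-critical point requires
$$\Omega\big(\min\{n\Lambda,\Lambda^3\}/\log^6\Lambda\big)$$
evaluations. With gradient queries, it requires $\Omega(\Lambda/\log^5\Lambda)$ queries.

Theorem 3 is therefore optimal up to $O(\log^6\Lambda)$ whenever $3\log^5\Lambda\le n\le2^\Lambda$.

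The proof hides a long descending path in the cube, as in the lower bounds of Aldous [12] and Aaronson [13] for discrete local search. The continuous setting adds two difficulties.

The first is that saddle points count as solutions, so the multilinear extension must have none away from the end of the path. Babichenko and Rubinstein [14] meet the analogous problem of mixed equilibria in potential games. To lose only logarithmic factors, we use a Klee–Minty ordering [15] and an extra coordinate in the spirit of [16].

The second is that a single exact value at a fractional point could encode the whole path. We mask the path with Gaussian noise and bound what adaptive linear measurements reveal, in the spirit of [17].

## 5 Why Continuous?

Section 4 of [1] argues that fractional points let a solver progress where discrete search stalls. For the convergence criterion, the advantage can be proved.

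**Theorem 5.** (Boolean outputs) Let $n$ exceed a suitable absolute constant, and let $n\ge3\log^5(n\Lambda)$. Finding an $\epsilon$-critical *vertex* requires $\Omega(\sqrt n\,\Lambda/\log^8(n\Lambda))$ gradient queries, even if fractional points may be queried.

*Proof.* Let $n'=\lceil3\log^5(n\Lambda)\rceil$ and $k=\lfloor n/n'\rfloor$. Choose $n'$ disjoint groups of $k$ variables, and let $y_j$ be the product of group $j$. For $P\in\mathcal M(n',m)$, put $F(x)=P(y(x))$. Then $F\in\mathcal M(n,m)$, and a gradient query to $F$ costs one gradient query to $P$.

For $i$ in group $j$ we have $x_i\partial_iF=y_j\partial_jP$. So at a vertex the residual norm of $F$ is $\sqrt k$ times that of $P$. By Lemma 1, an $\epsilon$-critical vertex of $F$ gives an $(\epsilon/\sqrt k)$-critical point of $P$.

Apply Theorem 4 to $P$ with $\Lambda'=\Lambda\sqrt k$. Its hypotheses hold because $\Lambda'\le n\Lambda$ and $\Lambda'^2\ge n\Lambda/(2n')$ is large. ∎

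Thus the greedy rule is nearly optimal for Boolean outputs, and Theorem 2 must depend on the width. Algorithm 1 escapes this bound only because its output may be fractional. As in [1], that output may be a saddle point. It can be rounded without increasing $F$, but the rounded point need not be critical.

## 6 Conclusion and Future Directions

The factor $n$ in the convergence theorem of FourierSAT can be removed, and for short clauses the exponent $2$ drops to $4/3$. The evaluation complexity of critical points and the gradient complexity of Boolean critical points are now known up to logarithmic factors. Three questions remain open.

- **Gradients with fractional outputs.** Our bounds leave a gap between $\Lambda$ and $\min\{\sqrt n\,\Lambda,\Lambda^2\}$.
- **Short clauses.** We do not know whether $4/3$ is the best exponent.
- **Explicit formulas.** Theorems 4 and 5 concern black-box access to $\mathcal M(n,m)$. They do not restrict a solver that reads the clauses or assumes particular clause types.

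## Appendix

### Proof of Lemma 1

Coordinatewise, $|G_i|\le r_i$. At a vertex equality holds, because $\eta|\partial_iF|\le1$.

Let $x^+=x-\eta G(x)$. By the optimality condition for a projection, $G(x)-\nabla F(x)$ lies in the normal cone of the cube at $x^+$. The distance from $-\nabla F(x^+)$ to this cone is $\|r(x^+)\|$. The Hessian has norm at most $nm$, so
$$\|r(x^+)\|\le\|\nabla F(x^+)-\nabla F(x)+G(x)\|\le(nm\eta+1)\|G(x)\|=2\|G(x)\|.\qquad∎$$

### Proof of Theorem 3

Put $\rho=1/K$ and $T=HK$. The algorithm makes at most $4T+2K$ evaluations. For the analysis, let it run for $T$ rounds unless it aborts. At the start of each round, $|x_i|\le1/2$ on $I$ and $|B|\le K$. Step 3 never increases $F$.

**Descent.** The flip alone gains $2\rho\|r_B\|_1\ge2\rho\|r_B\|$ in expectation. Since $\mathbb EF(x\pm\rho z)=F(x)$, the better of $x\pm\rho z$ gains
$$\tfrac12\mathbb E|F(x+\rho z)-F(x-\rho z)|=\mathbb E\Big|\sum_{S\subseteq I,\ |S|\text{ odd}}\rho^{|S|}\partial_SF(x)\prod_{i\in S}z_i\Big| .$$
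By Khintchine's inequality, the linear part has mean absolute value at least $\rho\|r_I\|/2$. By Lemma 2, the remaining part has $L^2$ norm at most $(4\rho^2/3)^{3/2}m\le2\rho^3m$.

Averaging the two options, a round gains at least $\rho\|r\|/4-\rho^3m$ in expectation. The error term is absent when $K=n$, since then $I=\emptyset$. Otherwise $K\ge16H^2$, so $4\rho^2m\le\epsilon/50$. Summing over the rounds gives
$$\mathbb E\big[\|r(x_\tau)\|\,\mathbf 1_{\text{no abort in the first }\tau\text{ rounds}}\big]\le8m/H+\epsilon/50\le\epsilon/10 .$$
By Markov's inequality, the algorithm returns a point with $\|r\|\ge\epsilon$ with probability at most $1/10$.

**Aborting.** This can happen only if $K<n$. Let $\Delta_t\in\{0,\pm\rho z\}$ be the displacement of the coordinates in $I$ in step 2 of round $t$, and let $d_t$ be its mean given the past. For every unit vector $u$ we have $|\langle d_t,u\rangle|\le\rho\,\mathbb E|\langle z,u\rangle|\le\rho$, so $\|d_t\|\le\rho$. The vector with entries $\sum_t|d_{t,i}|$ therefore has norm at most $H$. At most $16H^2$ of its entries exceed $1/4$.

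The $i$-th coordinate of $\sum_t(\Delta_t-d_t)$ is a martingale whose increments lie in predictable intervals of length $2\rho$. By the maximal Azuma–Hoeffding inequality, it ever reaches $1/4$ in magnitude with probability at most $2e^{-K/(32H)}\le1/(10n)$.

So with probability at least $9/10$, at most $16H^2\le K$ coordinates ever leave $[-1/2,1/2]$, and there is no abort. ∎

### The Hard Instance

We work with variables in $[0,1]$, with the residual defined in the same way. For $z\in[0,1]^N$, let $\mu_z$ be the product distribution on $\{0,1\}^N$ with mean $z$.

Fix a small absolute constant $\delta>0$. Let $\ell$ be an integer that is large in terms of $\delta$, let $b$ be an integer with $\ell^4\le b\le4^\ell$, and put $\gamma=\delta2^{-\ell}/\ell$.

**Variables.** There are $\ell$ *blocks*, each made of $\ell$ *registers*. In the *high* blocks $1,\dots,\ell-2$, a register is a single variable. In the *low* blocks $\ell-1$ and $\ell$, a register has $b$ variables. The total number $N$ of variables satisfies $N+1\le3\ell b$.

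The *pattern* of a vertex records which registers contain a $1$. A block is *full* if all its registers do, and *empty* if none does.

**The funnel.** For $X\sim\mu_z$, let $|X_j|$ be the number of ones in block $j$. Define
$$s_j(z)=1-\frac2\ell\sum_{R\text{ in block }j}\Big(1-\prod_{i\in R}(1-z_i)\Big),$$
$$D(z)=\delta\sum_{j=1}^\ell2^{-j}(1-s_1\cdots s_j)+\delta\gamma\sum_{j=1}^\ell\mathbb E\sqrt{|X_j|}.$$
Then $s_j\in[-1,1]$, with $s_j=1$ on an empty block and $s_j=-1$ on a full one. The function $D$ is multilinear, and $b\le4^\ell$ gives $0\le D\le3\delta$. For $i$ in register $R$ of block $j$,
$$\frac{\partial D}{\partial z_i}=\frac{2\delta}{\ell}\,s_1\cdots s_{j-1}\,\beta_j\prod_{k\in R\setminus\{i\}}(1-z_k)+\delta\gamma\psi_i .\tag{1}$$
Here $\beta_j=2^{-j}+\sum_{k>j}2^{-k}s_{j+1}\cdots s_k\in[2^{-\ell},2^{1-j}]$. Also $\psi_i=\mathbb E(\sqrt{Y+1}-\sqrt Y)\in(0,1]$, where $Y$ counts the ones among the other variables of block $j$.

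**The path.** A *move* fills an empty block or empties a full one. It takes $\ell$ single-bit steps and treats the registers in order. Filling a low register sets a uniformly random variable of it to $1$.

Start at $v_0=0$. Phase $0$ fills block $\ell$. For $k=1,\dots,J=2^{\ell-2}-1$, phase $k$ has three moves:

1. fill the empty low block;
2. empty the other low block;
3. make the $k$-th move of the reflected Gray code on the high blocks, with block 1 most significant.

This gives a path $v_0,\dots,v_T$ with $T<\ell2^\ell$. The random choices in phase $k$ form a word $W_k\in[b]^\ell$, and these words are independent. The pattern $c_t$ of $v_t$ is not random. The path has three properties.

- **(P1)** Block $j$ is filled only when an even number of earlier blocks are full, and emptied only when that number is odd.
- **(P2)** Two steps that touch the same register are at least $2\ell$ apart.
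- **(P3)** The Hamming distance between $c_s$ and $c_t$ is at least $\min\{|s-t|,\ell\}$.

For the Gray code, (P1) follows by induction: reflection reverses every move and also changes the parity. For the low blocks, note that before phase $k$ the number of full high blocks has the parity of $k-1$, and the full low block is $\ell$ exactly when $k$ is odd. Property (P2) holds because consecutive moves use different blocks.

For (P3), note that by (1) and (P1) every move strictly increases the first sum in $D$. So the moves form a simple path in the cube $\{\text{empty},\text{full}\}^\ell$. Nonconsecutive moves are disjoint edges of this cube, so some block is full throughout one and empty throughout the other. Within one move or two consecutive moves, all steps touch different registers.

**The polynomial.** Let $U$ be the set of vertices that have at most one $1$ per register and whose pattern is some $c_t$. This set is not random, and $|U|\le(T+1)b^{2\ell}$. Let $(g_v)_{v\in U}$ be independent standard Gaussians, independent of the path, and put $\sigma=\delta/\sqrt{2\ln(200|U|)}$. Let $A$ be the multilinear function with vertex values
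$$A(v)=\begin{cases}-\delta-\delta\gamma t&\text{if }v=v_t,\\ 1+\sigma g_v&\text{if }v\in U\text{ is off the path},\\ 1&\text{if }v\notin U.\end{cases}$$
With one more variable $y\in[0,1]$, set
$$F(z,y)=(1-y)A(z)+yD(z).$$
The path values of $A$ lie in $[-2\delta,-\delta]$. Call the instance *good* if $\sigma|g_v|\le\delta$ for all $v\in U$. This has probability at least $0.99$ and implies $|F|\le2$.

**Lemma 3.** (No spurious critical points) In a good instance, if the residual at $(z,y)$ has norm below $\epsilon_0=\delta\gamma/10$, then every vertex nearest to $z$ equals $v_T$.

**Lemma 4.** (The path is hidden) An algorithm that outputs $v_T$ with probability at least $0.6$ over the random instance makes $\Omega(2^\ell b/\ell^3)$ evaluations of $F$.

### Proof of Lemma 3

*Proof Sketch.* At $y=1$ the funnel leads to the start of the path. For $y<1$ the point $z$ must be close to the path. There, cancelling the slope along the path needs a sideways displacement, and that displacement has a large residual of its own.

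In this proof, constants in $O(\cdot)$ do not depend on $\delta$.

**Step 1: the funnel.** We first show that the following cannot hold:
$$y\ge\tfrac12,\quad\text{and}\quad(1-y)\,\partial A/\partial z_i\ge0\text{ whenever }z_i>0.\tag{2}$$
Suppose it does. If $z=0$, then $\partial_yF=D(0)-A(0)=\delta>\epsilon_0$, a contradiction. Otherwise let $j$ be the first block on which $z$ is nonzero, and let it have $k$ nonzero entries. For each of them, the first term of (1) is nonnegative and $\psi_i\ge1/(2\sqrt k)$. These entries give a residual norm of at least $\delta\gamma/4>\epsilon_0$, again a contradiction.

In particular $y<1$. Hence $\partial_yF=D-A>-\epsilon_0$, and so $A(z)\le4\delta$. The probability $\omega$ that $X\sim\mu_z$ is off the path is therefore at most $6\delta$.

**Step 2: $z$ is near the path.** Let $v$ be a nearest vertex. Put $e_i=|z_i-v_i|\le1/2$ and $M=\sum_ie_i(1-e_i)$. The variable $Q=\sum_i|z_i-X_i|$ has mean $2M$ and variance at most $M$.

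The quantity $\mu_z(X)|z_i-X_i|$ does not change when bit $i$ of $X$ is flipped. By (P3), a path vertex has at most two neighbors on the path. Split the sum $\mathbb EQ=\sum_{X,i}\mu_z(X)|z_i-X_i|$ according to whether both ends of the edge $(X,i)$ are on the path. This gives
$$2M\le2+2\,\mathbb E[Q\,\mathbf 1_{X\text{ off the path}}]\le2+2\sqrt{\omega(4M^2+M)} .$$
For small $\delta$ this forces $M<2$. Then $\sum_ie_i\le4$ and $\mu_z(v)=\prod_i(1-e_i)\ge4^{-4}>\omega$. So $v=v_t$ for some $t$. Suppose for a contradiction that $t<T$.

Let $p,f,f'$ be the coordinates flipped in steps $t,t+1,t+2$, when these steps exist. They lie in different registers. Call the coordinates other than $p$ and $f$ *lateral*. Call a lateral coordinate *soft* if it lies in a low block or equals $f'$.

Let $\zeta$ be the sum of $e_i$ over the lateral coordinates, and $\zeta'$ the sum over the soft ones. A lateral neighbor of $v$ is off the path and has probability at least $\mu_z(v)e_i$. Hence $\zeta'\le\zeta=O(\delta)$.

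From now on $\partial_i$ denotes the derivative with respect to $e_i$. The hypothesis gives
$$\partial_iF>-\epsilon_0\ \text{ for all }i,\qquad\partial_iF<\epsilon_0\ \text{ if }e_i>0.\tag{3}$$

**Step 3: slopes of $D$.** We claim that
$$|\partial_iD|\le\delta\ \text{ for all }i,\qquad\partial_fD\ge\gamma,\qquad\partial_pD\le-\gamma,\qquad\partial_iD\ge-9\gamma\ \text{ for soft }i.\tag{4}$$
The first bound follows from (1) and the range of $\beta_j$. So does the last bound for coordinates in low blocks.

Each product $s_1\cdots s_{j-1}$ differs from its value at $v_t$ by at most $\frac2\ell\sum_ie_i\le8/\ell$. For the block of $f$, that value is $\pm1$, with the sign given by (P1). The other variables in the register of $f$ are lateral and vanish at $v_t$. Thus
$$\partial_fD\ge2\gamma(1-8/\ell)(1-\zeta)-\delta\gamma\ge\gamma .$$
The bound for $p$ is symmetric.

If $f'$ is in a high block, then step $t+1$ is in the same block or in a low one. So the earlier blocks at $v_t$ already have the parity required by (P1). The first term of (1) then contributes nonnegatively, and $\partial_{f'}D\ge-\delta\gamma$.

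**Step 4: slopes of $A$.** We claim that
$$\begin{aligned}&\partial_iA\ge\tfrac15\ \text{ for lateral }i,\qquad\partial_fA\ge-O(\zeta'+\delta\gamma),\\&\partial_pA\le O(\zeta'+\delta\gamma)\ \text{ if }e_f=0.\end{aligned}\tag{5}$$
The derivative $\partial_iA$ is the expected change of $A$ on flipping bit $i$ away from $v$, when every other bit $k$ is flipped independently with probability $e_k$.

Let $i$ be lateral. With probability at least $1-\zeta$, no other lateral bit is flipped. In that event there are three cases.

- Neither $f$ nor $p$ is flipped. This has conditional probability at least $1/4$, and the change is at least $1$.
- Exactly one is flipped. The starting vertex is on the path, so the change is at least $-\delta$.
- Both are flipped. Both vertices are off the path by (P2) and (P3), so the change is at least $-2\delta$.

Hence $\partial_iA\ge1/4-O(\delta)\ge1/5$.

For the other two bounds, discard the event that a soft bit is flipped or that at least $\ell-2$ lateral bits are flipped. Its probability is at most $\zeta'+\zeta^{\ell-2}\le\zeta'+\delta\gamma$. Every remaining vertex $w$ is within distance $\ell-1$ of $v_t$.

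We show that such a $w$ is on the path if it is in $U$. Its pattern is some $c_s$, and $|s-t|<\ell$ by (P3). High registers are determined by the pattern. A low register where $w$ agrees with $v_t$ has the same occupancy in $c_s$ and $c_t$. By (P2) it is untouched between these times, so $v_s$ agrees there too. Any other low register contains a flipped $f$ or $p$, and its occupancy differs in $c_s$ and $c_t$. By (P2), the step that touches it between these times is that same flip. Thus $w=v_s$.

So each remaining vertex either has $A=1$ or is on the path, and in both cases $A\le1$.

Consider the flip of $f$. If the resulting vertex is off the path, the change is nonnegative. If it is on the path, it is $v_{t+1}$, because $f$ is flipped and $f'$ is not. The change is then $-\delta\gamma$.

Consider the flip of $p$ when $e_f=0$. If the starting vertex is off the path, the change is nonpositive. If it is on the path, it is $v_t$, and the change is $\delta\gamma$. This proves (5).

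**Step 5: the case $y\ge1/2$.** If $t=0$ and $e_f=0$, all nonzero entries of $z$ are lateral, so (5) implies the impossible condition (2).

Otherwise apply (3) to $f$ if $e_f>0$, and to $p$ if $e_f=0$. In both cases (4) and (5) give
$$\gamma/2\le O\big((1-y)\zeta'+\delta\gamma\big).$$
For small $\delta$, it follows that $(1-y)\zeta'$ is at least an absolute constant times $\gamma$. So some soft $i$ has $e_i>0$. Since $\zeta'=O(\delta)$, also $1-y\ge100\gamma$. Then $\partial_iF\ge20\gamma-9\gamma>\epsilon_0$, contradicting (3).

**Step 6: the case $y<1/2$.** Every lateral $i$ has $\partial_iF\ge1/10-\delta$, so $\zeta=0$ by (3). Put $e_p=0$ if $t=0$. Then for some $h\in[1,2]$,
$$A(z)=A(v_t)-\delta\gamma e_f+\delta\gamma e_p+he_fe_p .$$

If $y=0$, then $e_p=0$, since otherwise $\partial_pF\ge\delta\gamma$ violates (3). But then $\partial_fF=-\delta\gamma$ violates (3).

If $y>0$, then $\partial_yF=D-A<\epsilon_0$, so $A(z)>-\epsilon_0$. This requires $e_fe_p\ge\delta/4$. Hence $e_f>0$ and $e_p\ge\delta/2$. Using $\partial_fD\ge0$, we get $\partial_fF\ge\frac12(\delta/2-\delta\gamma)>\epsilon_0$, which contradicts (3). ∎

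### Proof of Lemma 4

*Proof Sketch.* We define the time $\tau_k$ at which the queries first expose the path beyond phase $k$. Until then, that part of the path cannot be told from noise. Exposing one more phase takes $\Omega(b/\ell^3)$ further queries with constant probability.

**Setup.** Let $a_v=(A(v)-1)/\sigma$ for $v\in U$. An evaluation of $F$ is a known affine function of $a$. We allow the algorithm arbitrary measurements $\langle u,a\rangle$ with $u\in\mathbb R^U$.

Fixing its random seed, we may assume that it is deterministic. At the cost of one more query, it finally measures the coordinate at its output, if that lies in $U$. Let $q$ be the number of measurements. We may assume $q\le2^\ell b$.

Let $V_k$ be the set of at most $3\ell$ vertices reached in phase $k$, with $v_0\in V_0$. Let $O$ be the set of off-path vertices of $U$, and put
$$S_k=V_{k+1}\cup\dots\cup V_J,\qquad Z_k=O\cup S_k .$$
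The set $Z_k$ depends only on $W_0,\dots,W_k$, which we abbreviate as $W_{\le k}$.

For $j\ge1$, a vertex of $V_j$ contains the first letter of $W_j$. It also contains all of $W_{j-1}$ or all of $W_j$, and its pattern determines its time and which of the two applies. So for every fixed $v\in U$,
$$\mathbb P[v\in V_{k+1}\mid W_{\le k}]\le1/b,\qquad\mathbb P[v\in S_{k+1}\mid W_{\le k}]\le b^{-\ell}.\tag{6}$$

*World $k$* is the experiment in which $a_v$ is replaced by $g_v$ for all $v\in S_k$. World $J$ is the true one. In world $k$, given $W_{\le k}$, the run of the algorithm is independent of the later words.

**Exposure times.** Let $\mathcal L_j$ be the span of the first $j$ measurement vectors. For $Z\subseteq U$ define
$$\lambda_v^Z(j)=\sup\{u_v^2:\ u\in\mathcal L_j,\ \|u_Z\|\le1\}\in[0,\infty].$$
This is nondecreasing in $j$. For $v\in Z$ it is a diagonal entry of the orthogonal projector onto the restriction of $\mathcal L_j$ to $Z$. So $\sum_{v\in Z}\lambda_v^Z(j)$ grows by at most $1$ per measurement.

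Put $\theta=\sigma/150$. Let $\tau_k$ be the first $j\le q$ with
$$\sum_{v\in S_k}\sqrt{\lambda_v^O(j)}>\theta,$$
and let $\tau_k=\infty$ if there is none. Then $1\le\tau_0\le\dots\le\tau_{J-1}$, and success implies $\tau_{J-1}\le q$. For $j\le q$ we have two facts.

**(i)** If $j<\tau_k$, then $\|u_{S_k}\|_1\le\theta\|u_O\|$ on $\mathcal L_j$. Hence $\|u_{Z_k}\|^2\le2\|u_O\|^2$, and so $\lambda_v^{Z_{k+1}}(j)\le2\lambda_v^{Z_k}(j)$.

**(ii)** If $\sum_{v\in S_k}\sqrt{\lambda_v^{Z_k}(j)}\le\theta/2$, then $j<\tau_k$. Indeed, on $\mathcal L_j$ we have $\|u_{S_k}\|\le\|u_{Z_k}\|/2$, and so $\|u_{Z_k}\|\le2\|u_O\|$.

**Changing worlds.** The *$k$-th record* consists of the path, the measurement vectors of index at most $\tau_k$, and the answers of index less than $\tau_k$. We claim that its laws in worlds $k$ and $J$ are within total variation distance $0.01$.

Condition on the path and on $g_{S_k}$. In both worlds $a_O$ is standard Gaussian and all other entries are fixed. The fixed entries differ by a vector $\Delta$ supported on $S_k$. Whether $j<\tau_k$ is known before the $j$-th answer.

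Let $j<\tau_k$. Subtract a combination of earlier measurement vectors from the $j$-th, so that its restriction to $O$ is orthogonal to theirs. If that restriction is zero, the reduced vector also vanishes on $S_k$ by (i). The answer is then the same function of the past in both worlds.

Otherwise scale the reduced vector to $\tilde u_j$ with $\|(\tilde u_j)_O\|=1$. Given the past, $\langle\tilde u_j,a\rangle$ is Gaussian with variance $1$ in both worlds, and the means differ by $\langle\tilde u_j,\Delta\rangle$. Apply (i) to the combinations $\sum_j\alpha_j\tilde u_j$ with $\|\alpha\|=1$. This gives
$$\sum_{j<\tau_k}\langle\tilde u_j,\Delta\rangle^2\le\theta^2\|\Delta\|_\infty^2 .$$

By the chain rule, the relative entropy is at most $\theta^2\|\Delta\|_\infty^2/2$. By Pinsker's inequality, the total variation distance is at most $\theta\|\Delta\|_\infty/2$. Finally,
$$\mathbb E\|\Delta\|_\infty\le2/\sigma+\sqrt{2\ln(2|U|)}\le3/\sigma,$$
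which proves the claim.

**The cost of a phase.** Put $\varphi=\theta^2/(10^6\ell)$. Since $\ln|U|=O(\ell^2)$, we have $\varphi=\Omega(\ell^{-3})$. For large $\ell$, therefore,
$$b\varphi\ge2,\qquad2qb^{-\ell}\le\varphi/100,\qquad\sqrt{Tqb^{-\ell}}\le\theta/400 .$$
Fix $0\le k\le J-2$ and define
$$\pi_v=\mathbb P[v\in V_{k+2}\mid W_{\le k+1}],\qquad\Phi(j)=\sum_{v\in Z_{k+1}}\pi_v\lambda_v^{Z_{k+1}}(j).$$
The function $\Phi$ starts at $0$ and is nondecreasing. By (6), it grows by at most $1/b$ per measurement. We bound the probabilities of two events.

Let $\mathcal E_1=\{\tau_k\le q,\ \Phi(\tau_k-1)>\varphi\}$. By (i),
$$\Phi(\tau_k-1)\le2\sum_{v\in Z_k}\pi_v\lambda_v^{Z_k}(q).$$
In world $k$, independence and (6) bound the mean of the right side by $2qb^{-\ell}$. So $\mathcal E_1$ has probability at most $0.01$ there. It is determined by the $k$-th record, so its true probability is at most $0.02$.

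Let $\mathcal E_2=\{\tau_{k+1}\le q,\ \Phi(\tau_{k+1})\le2\varphi\}$. Let $\nu\le q$ be the last index with $\Phi(\nu)\le2\varphi$. In world $k+1$, condition on $W_{\le k+1}$ and on the run, which fixes $\nu$. Split $S_{k+1}$ into $V_{k+2}$ and $S_{k+2}$. Cauchy–Schwarz and (6) give
$$\mathbb E\sum_{v\in S_{k+1}}\sqrt{\lambda_v^{Z_{k+1}}(\nu)}\le\sqrt{3\ell\,\Phi(\nu)}+\sqrt{Tqb^{-\ell}}\le\theta/200 .$$
By Markov's inequality and (ii), $\tau_{k+1}>\nu$ with probability at least $0.99$. In that case $\mathcal E_2$ fails. This event is determined by the $(k+1)$-st record, so its true probability is at most $0.02$.

Thus, with probability at least $1/2$, the algorithm succeeds and neither event occurs. Then $\Phi(\tau_{k+1})-\Phi(\tau_k-1)>\varphi$, so
$$\tau_{k+1}-\tau_k>b\varphi-1\ge b\varphi/2 .$$
On success these gaps are nonnegative and sum to at most $q$. Taking expectations,
$$q\ge(J-1)\,b\varphi/4=\Omega(2^\ell b/\ell^3).\qquad∎$$

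### Proof of Theorem 4

Let $\ell$ be the largest integer with $80\,\ell2^\ell\le\delta^2\Lambda$, and let $b=\min\{\lfloor n/(3\ell)\rfloor,4^\ell\}$. Then $\ell\le\log\Lambda$, so $b\ge\ell^4$ and $N+1\le n$. Moreover,
$$2^\ell=\Omega(\Lambda/\ell),\qquad b=\Omega(\min\{n,\Lambda^2\}/\ell^2).$$

Give the algorithm $\tilde F(x)=\frac m2F\big(\frac{1+x}2\big)$, where variables beyond the first $N+1$ are unused. A good instance lies in $\mathcal M(n,m)$. On any other instance, stop the algorithm when it reaches its query budget.

With probability at least $0.99\cdot\frac23>0.6$, the instance is good and the output $x$ is $\epsilon$-critical. Another $N+2$ evaluations give $x^+=x-\eta G(x)$. By Lemma 1, the residual of $\tilde F$ at $x^+$ has norm below $2\epsilon$. So the residual of $F$ at the corresponding point has norm below $8/\Lambda\le\epsilon_0$. By Lemma 3, rounding this point reveals $v_T$.

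Since $N+2=o(2^\ell b/\ell^3)$, Lemma 4 shows that the algorithm makes
$$\Omega(2^\ell b/\ell^3)=\Omega\big(\min\{n\Lambda,\Lambda^3\}/\log^6\Lambda\big)$$
evaluations. A gradient query to this instance can be simulated by $N+2=O(\ell b)$ evaluations. This gives the bound $\Omega(2^\ell/\ell^4)=\Omega(\Lambda/\log^5\Lambda)$ for gradient queries. ∎
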